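# On the least favourable spectrum in principal subspace estimation: exact minimaxity of Gaussian PCA and asymptotic minimaxity of Tyler's estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider estimation, under squared Frobenius loss, of the projection onto the $k$ leading eigenvectors of a scatter matrix. All that is assumed about the spectrum is that $\lambda_k/\lambda_{k+1}\ge\rho>1$. For $n$ centred Gaussian observations in any dimension $p$, and any $k<p$ with $k\le n$, we prove that the risk of Principal Component Analysis (PCA) is largest at the two-level spectrum $(\rho,\ldots,\rho,1,\ldots,1)$. It follows that PCA is the unique minimax projection-valued estimator, exactly and for every $\rho$. We then turn to centred elliptical models with arbitrary radial distribution. For fixed $k$, we show that the principal subspace of Tyler's estimator is asymptotically minimax, with the exact constant, in two scenarios: under weak identifiability, where $p$ is fixed and $\sqrt n(\rho_n-1)\to\xi\in(0,\infty)$, and in high dimensions, where $\rho$ is fixed and $p/n\to\gamma\in(0,1)$. The proof generates the sample from a matrix Brownian motion whose rows start at different times. It combines a comparison of eigenvector dynamics with a reciprocity relation between the upper and lower parts of the spectrum.

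## 1 Introduction

A centred elliptical $p$-vector can be written as

$$X=R\,\Sigma^{1/2}U, \tag{1}$$

where $U$ is uniform on the unit sphere, $R>0$ is independent of $U$, and $\Sigma$ is positive definite, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. PCA aims at the projection $\Pi_k(\Sigma)$ onto the span of the $k$ leading eigenvectors of $\Sigma$. This parameter is identifiable only if $\lambda_k>\lambda_{k+1}$, and inference becomes delicate when these two eigenvalues are close.

Paindaveine and Verdebout [13] described this weak identifiability phenomenon for the leading eigenvector of Tyler's shape estimator [17]; see [11, 12] for the testing problem. They found a transition when $\lambda_1/\lambda_2-1$ is of order $n^{-1/2}$. Like much of the literature, they work with a spectrum proportional to

$$\lambda^{(k,\rho)}:=(\underbrace{\rho,\ldots,\rho}_{k},1,\ldots,1), \tag{2}$$

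in their case with $k=1$. In applications there is rarely a reason to believe that the spectrum has only two levels. The natural parameter space is rather

$$\Theta_k(\rho):=\{\Sigma:\lambda_k\ge\rho\,\lambda_{k+1}\},\qquad \rho>1. \tag{3}$$

Two questions then arise. Is (2) the worst case in (3), so that risks computed under (2) are guarantees for all other spectra? And can any estimator have a smaller worst-case risk than the usual one? In ranking and selection, the analogous least favourable configuration goes back to [4]. For eigenvectors there is no pathwise monotonicity to rely on, and Section 4 shows that equivariance alone does not force a positive answer.

To our knowledge, earlier results compare different spectra only up to constants or asymptotically. Minimax rates were obtained in [7, 18], and lower bounds for prescribed spectra in [19, 20]. Perturbation upper bounds are given in [10, 15], and [8] treats vanishing gaps in growing dimension for a leading block of bounded size. Exact optimality is known when the spectrum is not a nuisance. The leading principal component is the best invariant estimator of a direction in a rank-one mean model [2], and Wahl [19] observes that PCA is minimax when the spectrum is known to be (2). What is missing is an exact upper bound over (3).

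In the present paper we provide this bound. For Gaussian samples, (2) is least favourable for every $n$, $p$, $\rho$ and every rank $k\le n$, and PCA is the unique minimax estimator among rank-$k$ projections. For elliptical samples, we deduce that Tyler's estimator is asymptotically minimax over all spectra in (3) and all radial distributions, both at the weak identifiability threshold and in proportional dimension. Throughout, the location is known and the risk is the expected squared Frobenius error.

Several tools come from elsewhere. The diffusion of eigenvalues and eigenvectors is due to Bru [6], and the linear equation for conditional overlaps is the eigenvector moment flow of Bourgade and Yau [5]. Comparison of solutions driven by the same noise is classical for Dyson's Brownian motion [1, Section 4.3]. Our comparison of two moment flows is a continuous-time version of an argument of Fill and Kahn [9] for monotone Markov chains. We add two ingredients. Staggering the starting times of the rows makes an arbitrary covariance matrix accessible to these isotropic dynamics. A reciprocity relation then handles the trailing eigenvalues, which the dynamics do not handle directly.

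Section 2 treats the Gaussian model and Section 3 the elliptical one. Section 4 illustrates the results and their limits. All proofs are in the Appendix.

We use the following notation. The set of rank-$k$ orthogonal projections of $\mathbb R^p$ is $\mathcal P_k$, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric matrix $A$, $\Pi_k(A)\in\mathcal P_k$ projects onto $k$ leading eigenvectors of $A$. The first $j$ entries of $\mathbf 1_j\in\mathbb R^p$ are one and the others zero, and $D_j:=\operatorname{diag}(\mathbf 1_j)$. A *spectrum* is a nonincreasing vector of positive numbers, and functions act on spectra entrywise. A prime denotes transposition.

## 2 Gaussian PCA under an arbitrary spectrum

Let $X_1,\ldots,X_n$ be independent $\mathcal N(0,\Sigma)$ vectors and $S:=\sum_iX_iX_i'$. We allow the rank $k$ of the estimator to differ from the rank $j$ of the target. In this section, $1\le j,k<p$ and $k\le n$, so that $\Pi_k(S)$ is almost surely unique. No other relation between $n$ and $p$ is imposed.

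For $\Sigma=\operatorname{diag}(\lambda)$, define the expected overlap

$$M_{jk}(\lambda):=\mathrm E\operatorname{tr}[D_j\Pi_k(S)].$$

This is a continuous and scale-invariant function of $\lambda$. By orthogonal equivariance, any $\Sigma$ with spectrum $\lambda$ and $\lambda_j>\lambda_{j+1}$ satisfies

$$\mathrm E_\Sigma\|\Pi_k(S)-\Pi_j(\Sigma)\|_F^2=j+k-2M_{jk}(\lambda). \tag{4}$$

Our first result shows that a convex transformation of the spectrum improves all principal subspaces at once.

**Proposition 1** *Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$. Then $M_{jk}(\psi(\lambda))\ge M_{jk}(\lambda)$ for every spectrum $\lambda$.*

Hence the overlap $M_{jk}$ can only decrease when $\lambda_1,\ldots,\lambda_{j-1}$ are lowered to $\lambda_j$. Proposition 1 does not cover raising the trailing eigenvalues to $\lambda_{j+1}$, since undoing this is not a convex transformation. To treat them, we use the fact that overlaps are derivatives of a single potential. With $\tau=\log\lambda$, and $\ell_1\ge\ell_2\ge\cdots$ the eigenvalues of $S$,

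$$M_{jk}=\partial_{\mathbf 1_j}F_k,\qquad F_k(\tau):=\mathrm E\sum_{i\le k}\log\ell_i . \tag{5}$$

Symmetry of second derivatives gives the reciprocity relation

$$\partial_{\mathbf 1_l}M_{jk}=\partial_{\mathbf 1_j}M_{lk}. \tag{6}$$

In words, the effect of the $l$th eigenvalue ratio on the $j$th population subspace equals the effect of the $j$th ratio on the $l$th population subspace. This leads to the following result.

**Proposition 2** *On the set of spectra with $\lambda_1=\cdots=\lambda_j>\lambda_{j+1}$, the overlap $M_{jk}$ is nondecreasing in each ratio $\lambda_l/\lambda_{l+1}$, $l=j,\ldots,p-1$, the other ratios being fixed.*

We can now state the main result.

**Theorem 1** *Fix $n$, $p$, $\rho>1$ and ranks $1\le j,k<p$ with $k\le n$. In the Gaussian model:*

*(i) the two-level spectrum is least favourable for PCA, that is,*

$$\sup_{\Sigma\in\Theta_j(\rho)}\mathrm E_\Sigma\|\Pi_k(S)-\Pi_j(\Sigma)\|_F^2=j+k-2M_{jk}(\lambda^{(j,\rho)});$$

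*(ii) every estimator $\hat P$ with values in $\mathcal P_k$ satisfies*

$$\sup_{\Sigma\in\Theta_j(\rho)}\mathrm E_\Sigma\|\hat P-\Pi_j(\Sigma)\|_F^2\ge j+k-2M_{jk}(\lambda^{(j,\rho)}),$$

*with equality if and only if $\hat P=\Pi_k(S)$ almost everywhere.*

Part (i) is the substantial statement. Part (ii) then follows from the Bayes property of PCA in the two-level model.

PCA does not use $\rho$, so it is minimax for all $\rho$ simultaneously. It remains the unique minimax rule on every subset of $\Theta_j(\rho)$ that contains all matrices with spectrum $\lambda^{(j,\rho)}$, so that bounding $\lambda_1/\lambda_j$, for instance, changes nothing. Moreover, any upper bound on the Frobenius risk of PCA proved under (2) holds on all of (3), with no loss in the constant.

From now on, $j=k$, and we denote the Gaussian minimax risk by

$$r_n(\rho):=2k-2M_{kk}(\lambda^{(k,\rho)}).$$

The following corollary shows that the formula obtained in [14] for spiked models is a minimax risk over all spectra.

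**Corollary 1** *Fix $k$ and $\rho>1$, and let $p/n\to\gamma\in(0,\infty)$. Then $r_n(\rho)\to2k\,\kappa_\gamma(\rho)$, where*

$$\kappa_\gamma(\rho):=\min\left\{1,\frac{\gamma\rho}{(\rho-1)(\rho-1+\gamma)}\right\}.$$

## 3 Asymptotic minimaxity of Tyler's estimator

Let now $X_1,\ldots,X_n$, with $n>p$, be a random sample from (1). Tyler's estimator $\hat V_n$ is the solution, unique up to scale, of

$$\frac pn\sum_{i=1}^n\frac{X_iX_i'}{X_i'\hat V_n^{-1}X_i}=\hat V_n.$$

It is proportional to $\Sigma^{1/2}T_n\Sigma^{1/2}$, where $T_n$ is Tyler's estimator computed from the uniform directions $U_1,\ldots,U_n$. The law of $T_n$ is orthogonally invariant and depends neither on $\Sigma$ nor on the law of $R$.

For fixed $p$ and with $\det T_n=1$, the matrix $\sqrt n(T_n-I_p)$ converges weakly to a matrix $Z$; see [17] and [13, Proposition 1]. This limit is the Gaussian traceless symmetric matrix with density proportional to

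$$\exp\Big(-\frac{p}{4(p+2)}\operatorname{tr}Z^2\Big). \tag{7}$$

Consider local spectra $\lambda_a=1+\mu_a/\sqrt n$, with $\mu_1\ge\cdots\ge\mu_p$. In the population eigenbasis, $\Pi_k(\hat V_n)$ then converges weakly to $\Pi_k(Z+\operatorname{diag}\mu)$. In this limit, monotonicity holds for each gap separately.

**Proposition 3** *For all $1\le j,k<p$, the limiting overlap $\mathrm E\operatorname{tr}[D_j\Pi_k(Z+\operatorname{diag}\mu)]$ is a nondecreasing function of each gap $\mu_l-\mu_{l+1}\ge0$.*

A minimax statement requires uniformity over all spectra, local or not. Define

$$\mathcal T_n(\rho):=\sup\,\mathrm E\|\Pi_k(\hat V_n)-\Pi_k(\Sigma)\|_F^2,\qquad \mathcal R_n(\rho):=\inf_{\hat P}\,\sup\,\mathrm E\|\hat P-\Pi_k(\Sigma)\|_F^2 .$$

Both suprema are over $\Sigma\in\Theta_k(\rho)$ and over all laws of $R$. The infimum is over all $\mathcal P_k$-valued estimators. The next result transfers Theorem 1(i) to Tyler's estimator, without any control of the sample eigengaps.

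**Proposition 4** *Let $W$ be a standard $p\times p$ Wishart matrix with $m\ge p$ degrees of freedom, coupled with $T_n$ in any way. Let $e^{2d}$ be the ratio of the extreme eigenvalues of $W^{-1}T_n$. Then, for $0<h<\log\rho$,*

$$\mathcal T_n(\rho)\le r_m(\rho e^{-h})+2k\,\mathrm E\min(1,2d/h).$$

**Theorem 2** *Fix $k$. As $n\to\infty$, we have the following:*

*(i) if $p>k$ is fixed and $\sqrt n(\rho_n-1)\to\xi\in(0,\infty)$, then $\mathcal T_n(\rho_n)$ and $\mathcal R_n(\rho_n)$ both converge to*

$$r_\infty(\xi):=\mathrm E\|\Pi_k(Z+\xi D_k)-D_k\|_F^2;$$

*(ii) if $\rho>1$ is fixed and $p/n\to\gamma\in(0,1)$, then $\mathcal T_n(\rho)$ and $\mathcal R_n(\rho)$ both converge to $2k\,\kappa_\gamma(\rho)$.*

For $k=1$, $r_\infty(\xi)$ is the risk of the limit law found in [13, Theorem 1(iii)]. That law is therefore the worst case for Tyler's estimator over all spectra with the same leading gap, and no estimator has a smaller limiting worst-case risk. Part (ii) shows that, in proportional dimension, the minimax risk over all elliptical laws is asymptotically the Gaussian one.

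## 4 Illustration

Corollary 1 and Theorem 2(ii) give sample size requirements that need no model for the spectrum. The limiting worst-case mean of the squared sines of the principal angles is $\kappa_\gamma(\rho)$. It is at most $\varepsilon<1$ if and only if

$$\frac1\gamma\ge\frac{\rho-\varepsilon(\rho-1)}{\varepsilon(\rho-1)^2}.$$

For $\varepsilon=0.1$, the numbers of observations per variable that are asymptotically necessary and sufficient are as follows.

| $\rho$ | 1.1 | 1.5 | 2 | 5 |
|---|---|---|---|---|
| $n/p$ | 1090 | 58 | 19 | 2.875 |

Theorem 1(i) is not a consequence of equivariance. Take $p=3$ and $j=k=1$, and replace $S$ by $\Sigma^{1/2}W\Sigma^{1/2}$, where $W=I_3-\frac12UU'$ is orthogonally invariant.

- For the spectrum $(\rho,1,1)$ with $\rho\downarrow1$, the leading eigenvector tends to the normalized projection of the first basis vector on $U^\perp$. The expected overlap tends to $2/3$.
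- For the spectrum $(\rho,1,\eta)$ with $\eta\downarrow0$ and then $\rho\downarrow1$, the leading eigenvector becomes uniform on the first coordinate plane. The expected overlap tends to $1/2$.

For this $W$ and $\rho$ close to one, the two-level spectrum is thus not least favourable.

We do not know whether Theorem 1(i) holds for Tyler's estimator at finite $n$. Nor do we prove that, at finite $n$ and for an unrestricted spectrum, $M_{jk}$ is monotone in each individual eigenvalue ratio.

## Appendix

The proof of Proposition 1 uses the following process and three lemmas.

Fix times $0=b_1\le\cdots\le b_p<T$. Let $Y_t$, $0\le t\le T$, be a $p\times n$ matrix whose $a$th row is frozen until time $b_a$ and then moves as a standard Brownian motion. The rows are independent. We consider two settings:

- **(A)** $Y_0=0$ and the $b_a$ are distinct. At one fixed time $t_0\in(0,T)$, the whole matrix may be multiplied by a constant that is at least one.
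- **(B)** $n=p+1$, all $b_a$ are zero, and $Y_0=(\operatorname{diag}\sigma,0)$ with $\sigma_1>\cdots>\sigma_p>0$.

The times $b_a$ and $t_0$ cut $[0,T]$ into *phases*. In a given phase, let $r$ be the number of active rows, $q:=\min(r,n)$ and $\nu:=|n-r|$. Let $s_1\ge\cdots\ge s_q$ be the singular values of the active block, with left and right singular vectors $u_i$ and $v_i$. Put $s_i:=0$ for $q<i\le r$, and $\ell_i:=s_i^2$.

When row $r$ becomes active, the existing singular values and vectors do not change. If $r\le n$, a new singular value appears at zero, and its left singular vector is the $r$th basis vector.

The matrices with $s_i=s_{i+1}$ for some $i<q$ form an algebraic set of codimension at least two. So do those with $s_q=0$ when $\nu\ge1$. Brownian motion does not hit such sets at positive times. Also, $s_q>0$ almost surely at the end of each phase. Consequently, almost surely, $s_1>\cdots>s_q$ on each closed phase, and $s_n>0$ on each closed phase with $r>n$.

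For $i<l$, define the symmetric rates

$$c_{il}=c_{li}:=\begin{cases}\dfrac{\ell_i+\ell_l}{(\ell_i-\ell_l)^2}=\dfrac12\Big\{\dfrac1{(s_i-s_l)^2}+\dfrac1{(s_i+s_l)^2}\Big\}&\text{if } i\le q,\ l\le r,\\[2mm] 1/\ell_n&\text{if } n<i<l\le r,\\ 0&\text{if } l>r.\end{cases} \tag{8}$$

They are almost surely bounded on $[0,T]$. Given the path of $s$, let $m(t)\in\mathbb R^p$ solve

$$\dot m=L_tm,\qquad (L_tm)_i:=\sum_{l\ne i}c_{il}(t)(m_l-m_i),\qquad m(0)=\mathbf 1_j. \tag{9}$$

**Lemma 1** *(i) In each phase, there are independent standard Brownian motions $B_1,\ldots,B_q$ such that*

$$ds_i=dB_i+\bigg\{\frac{\nu}{2s_i}+\frac12\sum_{l\le q,\,l\ne i}\Big(\frac1{s_i-s_l}+\frac1{s_i+s_l}\Big)\bigg\}dt+\mathbb 1_{\{i=q,\,\nu=0\}}\,dH, \tag{10}$$

*where $H$ is continuous and nondecreasing, and grows only when $s_q=0$. The Euclidean distance between two solutions driven by the same $B$ is nonincreasing, and the path of $s$ is a function of $B$.*

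*(ii) For $k\le\min(n,p)$, we have $\mathrm E\operatorname{tr}[D_j\Pi_k(Y_TY_T')]=\mathrm E[\mathbf 1_k'm(T)]$.*

**Proof of Lemma 1.** Work in the active block, and complete $u_1,\ldots,u_q$ into an orthonormal basis of $\mathbb R^r$. In this basis, the entries of the martingale part of $d(YY')$ are

$$d\zeta_{il}=s_l\,u_i'\,dY\,v_l+s_i\,u_l'\,dY\,v_i,$$

where a term is omitted if its singular value has index larger than $q$. The drift of $YY'$ is $nI_r\,dt$. Entries attached to distinct unordered pairs are orthogonal, and $d\langle\zeta_{il}\rangle=(\ell_i+\ell_l)\,dt$ for $i\neq l$. Moreover $d\zeta_{ii}=2s_i\,dB_i$, where the $dB_i:=u_i'\,dY\,v_i$ are independent Brownian increments by Lévy's theorem.

For $i\le q$, the eigenvalue $\ell_i$ is simple. Itô's formula and second-order perturbation theory give, as in [6],

$$d\ell_i=2s_i\,dB_i+\Big(n+\sum_{l\le r,\,l\ne i}\frac{\ell_i+\ell_l}{\ell_i-\ell_l}\Big)dt,$$

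$$d(u_iu_i')=\sum_{l\le r,\,l\ne i}\frac{u_iu_l'+u_lu_i'}{\ell_i-\ell_l}\,d\zeta_{il}+\sum_{l\le r,\,l\ne i}c_{il}\,(u_lu_l'-u_iu_i')\,dt. \tag{11}$$

(i) The first equation yields (10) wherever $s_i>0$. When $\nu\geq1$, this covers all times after the start of the phase. When $\nu=0$, $s_q$ is the absolute value of the smooth function $\det Y/(s_1\cdots s_{q-1})$ of the active block, and Tanaka's formula produces $H$.

The drift in (10) is minus the gradient of the convex function

$$-\frac\nu2\sum_i\log s_i-\frac12\sum_{i<l}\{\log(s_i-s_l)+\log(s_i+s_l)\}.$$

Reflection cannot increase the distance between two solutions either. This proves the contraction property, hence pathwise uniqueness. By the Yamada–Watanabe theorem, applied phase by phase, $s$ is adapted to $B$.

(ii) Put $y_i:=u_i'D_ju_i$ for $i\le q$. By (11),

$$dy_i=dN_i+\sum_{l\le q,\,l\ne i}c_{il}(y_l-y_i)\,dt+\mathbb 1_{\{r>n\}}\,\ell_i^{-1}\Big\{\min(j,r)-\sum_{l\le n}y_l-(r-n)y_i\Big\}dt, \tag{12}$$

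where $N_i$ is a local martingale with $\langle N_i,B_l\rangle=0$ for all $l$. A newly created coordinate $y_r$ starts from $\mathbb 1_{\{r\le j\}}$, and the dilation at $t_0$ does not affect $y$.

Let $\mathcal G$ be generated by $B$ over all phases. Let $\theta$ be the first time at which some rate exceeds a constant $K$. Then $\theta$ is $\mathcal G$-measurable, and the stopped martingale $N_i^\theta$ is bounded. Every bounded $\mathcal G$-measurable variable is a constant plus a stochastic integral with respect to $B$. It is therefore uncorrelated with $N^\theta_i(t)$, which means that $\mathrm E[N_i^\theta(t)\mid\mathcal G]=0$.

Letting $K\to\infty$, we find that $\mathrm E[y_i(t)\mid\mathcal G]$, $i\le q$, solve (12) with the martingale term removed. The first $q$ coordinates of $m$ solve the same linear system with the same starting values. Indeed, (9) leaves inactive coordinates unchanged and preserves $\sum_{l\le r}m_l=\min(j,r)$. Thus $\mathrm E[y_i(T)\mid\mathcal G]=m_i(T)$, and summing over $i\le k$ gives the result. □

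Define the gaps $g_i:=s_i-s_{i+1}$ for $i<q$, and $g_q:=s_q$. Inequalities between vectors are understood entrywise.

**Lemma 2** *Let $s$ and $\tilde s$ solve (10) with the same $B$. If $\tilde g\ge g$ at the start of a phase, then $\tilde g\ge g$ throughout that phase.*

**Proof of Lemma 2.** Apart from $H$, the drift of $g_i$ is, for $i<q$,

$$\beta_i(g)=\frac1{g_i}-\frac{g_i}2\bigg[\frac{\nu}{s_is_{i+1}}+\sum_{l\le q,\,l\ne i,i+1}\Big\{\frac1{|s_i-s_l|\,|s_{i+1}-s_l|}+\frac1{(s_i+s_l)(s_{i+1}+s_l)}\Big\}\bigg],$$

and the drift of $g_q$ is

$$\beta_q(g)=\frac\nu{2g_q}-\sum_{l<q}\frac{g_q}{(s_l-s_q)(s_l+s_q)}.$$

Each factor in a denominator is a nonnegative linear combination of the gaps. Hence $\partial\beta_i/\partial g_l\ge0$ for $l\ne i$.

The noise cancels in $\Delta:=\tilde g-g$, and we may write

$$\beta(\tilde g)-\beta(g)=A_t\Delta,\qquad A_t:=\int_0^1\nabla\beta(g+x\Delta)\,dx,$$

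where $A_t$ has nonnegative off-diagonal entries.

*Case $\nu\ge1$.* If both initial values of $s_q$ are positive, $A_t$ is bounded on the phase. The equation $\dot\Delta=A_t\Delta$ then preserves nonnegativity. Otherwise, add $\varepsilon$ to both initial values of $g_q$ and let $\varepsilon\downarrow0$, using the contraction in Lemma 1(i).

*Case $\nu=0$.* Now $\beta$ is smooth up to $g_q=0$, so $A_t$ is bounded. With $J:=\tilde H-H$, the increment $dJ$ is added to $d\Delta_q$ and, if $q>1$, subtracted from $d\Delta_{q-1}$. Let $\delta:=\sum_i\max(-\Delta_i,0)$. Since $\Delta$ is continuous with finite variation,

$$d\delta\le C\delta\,dt+\big(\mathbb 1_{\{\Delta_{q-1}<0\}}-\mathbb 1_{\{\Delta_q<0\}}\big)\,dJ$$

for a finite random $C$, where the first indicator is absent if $q=1$. We examine the last term on three sets.

- On $\{\Delta_q>0\}$, we have $\tilde s_q>0$, so $dJ\le0$. Its coefficient is nonnegative.
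- On $\{\Delta_q<0\}$, we have $s_q>0$, so $dJ\ge0$. Its coefficient is nonpositive.
- On $\{\Delta_q=0\}$, the measure $d\Delta_q$ vanishes, so $dJ=-(A_t\Delta)_q\,dt\le C\delta\,dt$. Its coefficient is zero or one.

Hence $d\delta\le2C\delta\,dt$, and Gronwall's lemma gives $\delta\equiv0$. □

The ordering $\tilde g\ge g$ also survives the activation of a row, which at most appends a zero gap to both vectors.

**Lemma 3** *Consider two paths with the same activation times and with $\tilde g(t)\ge g(t)$ for all $t$. The corresponding solutions of (9) satisfy $\mathbf 1_k'\tilde m(T)\ge\mathbf 1_k'm(T)$.*

**Proof of Lemma 3.** We first show that the equation $\dot m=L_tm$ preserves nonincreasing vectors. By (8), for $i<l$, the rate $c_{il}$ is nondecreasing in $i$ and nonincreasing in $l$. The differences $z_i:=m_i-m_{i+1}$ satisfy

$$\dot z_i=-a_iz_i+\sum_{l<i}(c_{li}-c_{l,i+1})(z_l+\cdots+z_{i-1})+\sum_{l>i+1}(c_{i+1,l}-c_{il})(z_{i+1}+\cdots+z_{l-1}),$$

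with bounded $a_i$. All off-diagonal coefficients are nonnegative, so $z$ stays nonnegative. In particular, $m(t)$ is nonincreasing for every $t$.

Let $f$ solve $\dot f=-\tilde L_tf$ with $f(T)=\mathbf 1_k$. The same argument in reversed time shows that $f(t)$ is nonincreasing.

The quantities $s_i$, $s_i-s_l$ and $s_i+s_l$, for $i<l$, are nonnegative combinations of the gaps. Therefore $\tilde c_{il}\le c_{il}$. Since $L_t$ and $\tilde L_t$ are symmetric,

$$\frac d{dt}\,f'(\tilde m-m)=f'(\tilde L_t-L_t)m=\sum_{i<l}(c_{il}-\tilde c_{il})(f_i-f_l)(m_i-m_l)\ge0 .$$

Integrating over $[0,T]$ and using $\tilde m(0)=m(0)$ proves the lemma. □

**Proof of Proposition 1.** We may replace $\psi$ by its piecewise linear interpolant at $0,\lambda_p,\ldots,\lambda_1$, which has positive nondecreasing slopes. Up to a positive factor, this interpolant is a composition of maps

$$\psi_{x,c}(z):=z+(c-1)(z-x)_+,\qquad x>0,\ c\ge1.$$

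It thus suffices to treat $\psi_{x,c}$ with $x<\lambda_1$. By continuity, we may assume that the $\lambda_a$ are distinct.

Use setting (A) with $T=\lambda_1$ and $b_a=\lambda_1-\lambda_a$. Without dilation, the columns of $Y_T$ are independent $\mathcal N(0,\operatorname{diag}\lambda)$ vectors.

Let $\tilde Y$ be the process that is multiplied by $\sqrt c$ at time $t_0=\lambda_1-x$. Just before the dilation, the entries of row $a$ have variance $(\lambda_a-x)_+$. The entries of row $a$ of $\tilde Y_T$ therefore have variance $\psi_{x,c}(\lambda_a)$.

By Lemma 1(ii), each of the two overlaps depends only on the law of the corresponding singular value path. We may thus construct both paths from the same $B$. They coincide before $t_0$, and $\tilde g=\sqrt c\,g\ge g$ at $t_0$. By Lemma 2, $\tilde g\ge g$ up to time $T$. Lemma 3 concludes the proof. □

The proof of Proposition 2 requires the following lemma, which we will use again later.

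**Lemma 4** *Let $A$ be a matrix with $p$ rows and rank at least $k$. For $\tau\in\mathbb R^p$, put $E_\tau:=\operatorname{diag}(e^{\tau/2})$ and $S_\tau:=E_\tau AA'E_\tau$. Let $\Phi(\tau)$ be the sum of the logarithms of the $k$ largest eigenvalues of $S_\tau$. Then $\Phi$ is convex, and the diagonal of any choice of $\Pi_k(S_\tau)$ is a subgradient of $\Phi$ at $\tau$. It is the gradient if the $k$th and $(k+1)$th eigenvalues of $S_\tau$ differ.*

**Proof of Lemma 4.** We have $\Phi(\tau)=\max_V\log\det(V'A'E_\tau^2AV)$, where the maximum is over matrices $V$ with $k$ orthonormal columns. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear forms in $\tau$, so its logarithm is convex.

The gradient of this logarithm is the diagonal of the projection onto the range of $E_\tau AV$. Every choice of $\Pi_k(S_\tau)$ is such a projection for a maximizing $V$, which gives the subgradient property. The last claim holds because $\Phi$ is smooth where the two eigenvalues differ. □

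**Proof of Proposition 2.** Apply Lemma 4 with $A$ a standard Gaussian $p\times n$ matrix. The variable $\Phi(\tau)$ is integrable: it is bounded above by $k\log\operatorname{tr}S_\tau$, and below by the log-determinant of a $k\times k$ Wishart matrix with $n\ge k$ degrees of freedom. The gradient of $\Phi$ is bounded, so dominated convergence gives (5). Finally, $F_k$ is the expectation of a fixed integrable statistic in a Gaussian exponential family, and is therefore smooth. This proves (6).

Assume now that $\lambda_1=\cdots=\lambda_j>\lambda_{j+1}$. The map $\psi_{x,c}$ with $x=\lambda_{j+1}$ multiplies the first $j$ eigenvalues by a common factor and fixes the others. It thus moves $\tau$ in the direction $\mathbf 1_j$. Proposition 1 gives $\partial_{\mathbf 1_j}M_{lk}\ge0$ for every $l$, and (6) gives $\partial_{\mathbf 1_l}M_{jk}\ge0$.

For $l\ge j$, a move in the direction $\mathbf 1_l$ increases $\lambda_l/\lambda_{l+1}$, fixes the other ratios and keeps the first $j$ eigenvalues equal. The result follows. □

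The following Bayes property is standard; compare [2, 19].

**Lemma 5** *Let $P$ be uniform on $\mathcal P_j$, with $1\le j<p$. Let $A$ be a symmetric matrix whose $k$th and $(k+1)$th eigenvalues differ. Then $\Pi_k(A)$ is the unique maximizer over $\mathcal P_k$ of $Q\mapsto\mathrm E[\operatorname{tr}(QP)\,e^{\operatorname{tr}(AP)}]$.*

**Proof of Lemma 5.** We may take $A=\operatorname{diag}(a)$. By invariance under sign changes, $C:=\mathrm E[Pe^{\operatorname{tr}(AP)}]$ is diagonal. Exchanging the coordinates $i$ and $l$ gives

$$C_{ii}-C_{ll}=\tfrac12\,\mathrm E\Big[(P_{ii}-P_{ll})\big(1-e^{-(a_i-a_l)(P_{ii}-P_{ll})}\big)e^{\operatorname{tr}(AP)}\Big],$$

which is positive if $a_i>a_l$. Thus $\Pi_k(C)=\Pi_k(A)$, and $C$ has a gap after its $k$th eigenvalue. So $\operatorname{tr}(QC)$ is maximized at this projection only. □

**Proof of Theorem 1.** (i) Let $\lambda$ satisfy $\lambda_j\ge\rho\lambda_{j+1}$. For $0\le\varepsilon\le1$, put

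$$\lambda^\varepsilon:=\min(\lambda,\lambda_j)+\varepsilon(\lambda-\lambda_j)_+ .$$

For $\varepsilon>0$, we have $\lambda=\psi_{\lambda_j,1/\varepsilon}(\lambda^\varepsilon)$. Proposition 1 and continuity give $M_{jk}(\lambda)\ge M_{jk}(\lambda^0)$.

The first $j$ entries of $\lambda^0$ are equal. Reduce its $j$th ratio to $\rho$ and all later ratios to one. By Proposition 2, $M_{jk}(\lambda^0)\ge M_{jk}(\lambda^{(j,\rho)})$. The claim follows from (4).

(ii) Consider the prior $\Sigma=I_p+(\rho-1)P$, with $P$ uniform on $\mathcal P_j$. The posterior density of $P$ is proportional to $\exp\{\frac12(1-\rho^{-1})\operatorname{tr}(SP)\}$. By Lemma 5, $\Pi_k(S)$ is the almost everywhere unique Bayes rule. Its Bayes risk is $j+k-2M_{jk}(\lambda^{(j,\rho)})$.

Any estimator that differs from $\Pi_k(S)$ on a set of positive measure has a strictly larger Bayes risk, hence a strictly larger maximal risk. By (i), $\Pi_k(S)$ attains the bound. □

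**Proof of Corollary 1.** Under (2), each of the $k$ largest eigenvalues of $S/n$ converges almost surely to

$$\varphi(\rho):=\begin{cases}\rho+\gamma\rho/(\rho-1)&\text{if }\rho>1+\sqrt\gamma,\\ (1+\sqrt\gamma)^2&\text{otherwise;}\end{cases}$$

see [3]. By Lemma 4, the sum of their logarithms is a convex function of $\log\rho$, with derivative $\operatorname{tr}[D_k\Pi_k(S)]$. Its limit $k\log\varphi(\rho)$ is differentiable in $\log\rho$, with derivative $k\{1-\kappa_\gamma(\rho)\}$.

Derivatives of convex functions converge wherever the limit is differentiable. Hence $\operatorname{tr}[D_k\Pi_k(S)]\to k\{1-\kappa_\gamma(\rho)\}$ in probability, and bounded convergence completes the proof. □

**Proof of Proposition 3.** Let all gaps of $\tilde\mu$ be at least those of $\mu$. By continuity and translation invariance, we may assume that both vectors have distinct entries and that $\mu_p=\tilde\mu_p=0$.

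Use setting (B) with $T=2(1+2/p)$, and with initial singular values $\mu_a+K$ and $\tilde\mu_a+K$, respectively. Lemmas 1–3 show that the expected overlap at time $T$ is at least as large for $\tilde\mu$ as for $\mu$.

As $K\to\infty$,

$$\frac{Y_TY_T'-K^2I_p}{2K}\to\operatorname{diag}\mu+\frac{G+G'}2,$$

where $G$ is a $p\times p$ matrix with independent $\mathcal N(0,T)$ entries. The traceless part of $(G+G')/2$ has density (7), and the limit has simple eigenvalues almost surely. Passing to the limit in the inequality gives the result. □

**Proof of Proposition 4.** By invariance, take $\Sigma=\operatorname{diag}(e^\tau)\in\Theta_k(\rho)$, with $\tau$ nonincreasing. Let $\phi_T(x)$ and $\phi_W(x)$ denote the values of $\Phi(\tau+x\mathbf 1_k)$ in Lemma 4, for $AA'=T_n$ and $AA'=W$, respectively.

For some $c>0$, we have $ce^{-d}W\preceq T_n\preceq ce^dW$. By the min–max principle, $|\phi_T(x)-\phi_W(x)-k\log c|\le kd$ for all $x$. Put $\bar\tau:=\tau-h\mathbf 1_k$. Using Lemma 4 twice, we obtain

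$$\operatorname{tr}[D_k\Pi_k(\hat V_n)]\ge\frac{\phi_T(0)-\phi_T(-h)}h\ge\frac{\phi_W(0)-\phi_W(-h)}h-\frac{2kd}h\ge\operatorname{tr}[D_k\Pi_k(E_{\bar\tau}WE_{\bar\tau})]-\frac{2kd}h .$$

Both traces lie in $[0,k]$, so $2kd/h$ may be replaced by $k\min(1,2d/h)$. The matrix $E_{\bar\tau}WE_{\bar\tau}$ is Wishart, with a scale matrix in $\Theta_k(\rho e^{-h})$. Take expectations and apply Theorem 1(i). □

**Proof of Theorem 2.** Since $\mathcal R_n\le\mathcal T_n$, it suffices to bound $\mathcal T_n$ from above and $\mathcal R_n$ from below.

(i) *Upper bound.* Take $m_n=\lfloor np/(p+2)\rfloor$ in Proposition 4. By the central limit theorem, $\sqrt n\{W/(\det W)^{1/p}-I_p\}$ converges weakly to $Z$, as does $\sqrt n(T_n-I_p)$. The two matrices can therefore be coupled so that $\sqrt n\,d\to0$ in probability.

Let $h=\varepsilon/\sqrt n$ with $0<\varepsilon<\xi$. The matrix $Z+xD_k$ has simple eigenvalues almost surely, for each $x$. Hence $r_\infty$ is continuous and, by the continuous mapping theorem, $r_{m_n}(\rho_ne^{-h})\to r_\infty(\xi-\varepsilon)$. Proposition 4 yields $\limsup\mathcal T_n(\rho_n)\le r_\infty(\xi-\varepsilon)$, and we let $\varepsilon\downarrow0$.

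*Lower bound.* Let $\Sigma=I_p+(\rho_n-1)P$ with $P$ uniform on $\mathcal P_k$, and let $\log R$ be uniform on $[-K,K]$. Given the directions $w_i:=X_i/\|X_i\|$, the variables $\log\|X_i\|$ are independent, and uniform on translates of $[-K,K]$ by at most $\frac12\log\rho_n$. Their joint law is within total variation distance $n\log\rho_n/(4K)$ of a law that does not depend on $P$. Letting $K\to\infty$ for fixed $n$, we see that $\mathcal R_n(\rho_n)$ is at least the Bayes risk based on the directions alone.

Put $\eta_n:=1-1/\rho_n$. With respect to uniform directions, whose expectation we denote by $\mathrm E_0$, the likelihood is

$$\mathcal L_n(P)=(1-\eta_n)^{nk/2}\prod_{i=1}^n(1-\eta_nw_i'Pw_i)^{-p/2}.$$

Under uniformity, $Z_n:=(p+2)n^{-1/2}\sum_i(w_iw_i'-I_p/p)$ converges weakly to $Z$, and $\mathrm E_0(w_i'Pw_i)^2=k(k+2)/\{p(p+2)\}$. A second-order expansion gives, uniformly in $P\in\mathcal P_k$,

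$$\log\mathcal L_n(P)=\frac{p\,\xi}{2(p+2)}\operatorname{tr}(PZ_n)-\frac{\xi^2k(p-k)}{4(p+2)}+o_{\mathrm P}(1).$$

By (7), the limit $\mathcal L(P)$ is the likelihood ratio of the law of $Z+\xi(P-\frac kpI_p)$ to that of $Z$.

The Bayes risk based on the directions is $2k-2\,\mathrm E_0\Gamma_n$, where

$$\Gamma_n:=\max_{Q\in\mathcal P_k}\int\operatorname{tr}(QP)\,\mathcal L_n(P)\,dP\le k\int\mathcal L_n(P)\,dP .$$

Both sides converge weakly to their analogues built from $\mathcal L$. The right-hand side and its limit are nonnegative with mean $k$, so $\Gamma_n$ is uniformly integrable. By Lemma 5, the maximum in the limit is attained at $Q=\Pi_k(Z)$. Therefore

$$\mathrm E_0\Gamma_n\to\int\mathrm E\operatorname{tr}[P\,\Pi_k(Z+\xi P)]\,dP=k-\tfrac12r_\infty(\xi).$$

This proves that $\liminf\mathcal R_n(\rho_n)\ge r_\infty(\xi)$.

(ii) Gaussian laws are elliptical, so $\mathcal R_n(\rho)\ge r_n(\rho)$ by Theorem 1(ii). Corollary 1 gives the lower bound.

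For the upper bound, compute $T_n$ and $W$ from the same standard Gaussian sample of size $n$, with the normalization $\operatorname{tr}T_n=p$. When $p/n\to\gamma\in(0,1)$, the operator norm of $T_n-W/n$ tends to zero in probability [21], and the smallest eigenvalue of $W/n$ tends to $(1-\sqrt\gamma)^2>0$ [16]. Hence $d\to0$ in probability.

For fixed $h\in(0,\log\rho)$, Proposition 4 and Corollary 1 give $\limsup\mathcal T_n(\rho)\le2k\,\kappa_\gamma(\rho e^{-h})$. Letting $h\downarrow0$ completes the proof. □
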